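\documentclass[10pt]{article}
\usepackage[letterpaper,total={6in,8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\diag}{diag}

\title{\bf Learning-based Formation Control on an Unbounded State Space with Weighted Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distance-based formation control with a Gaussian process feedforward term has been analyzed through probabilistic ultimate bounds on a compact set. However, the location of the formation is not controlled, and it can leave every compact set with probability one. We keep the control law and change only the learning: each agent takes one noisy sample at a random instant of every period of fixed length, and weights it by an explicit rule. We assume that the unknown dynamics lie in the reproducing kernel Hilbert space of a continuous kernel on the whole state space, with a prior variance that is bounded in the position and at most quadratic in the velocity. Then the velocities and the formation forces tend to zero almost surely, for every connected graph, initial state, positive gain and sampling period. If the loop with known dynamics reaches the desired shape and the period is small enough, then with any prescribed probability below one the formation error stays close to the nominal error at all times and tends to zero. For bounded kernels and infinitesimally rigid shapes, we also bound the total time spent above each error level.
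\end{abstract}

\section{Introduction}
A team of robots can hold a shape by regulating the distances between neighbors. For double integrator agents, the usual controller combines velocity damping with the gradient of a distance potential, and it is locally exponentially stable at infinitesimally rigid shapes~\cite{suttner}. Unknown forces, such as wind or drag, destroy this property.

Beckers, Hirche and Colombo~\cite{source} let each agent cancel these forces with the mean of a Gaussian process (GP) trained on its own noisy data. Their theorem assumes finitely many model updates, a finite reproducing kernel Hilbert space (RKHS) norm on a compact set $\Omega$, and a minimally and infinitesimally rigid shape. It states that, on $\Omega$ and with probability $\delta<1$, the error is ultimately bounded by a multiple of the worst model uncertainty over $\Omega$. Guarantees of the same kind exist for flocking~\cite{flocking} and for cooperative event-triggered learning~\cite{dai}.

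More is known for a single system that tracks a bounded reference. Umlauft and Hirche~\cite{umlauft} obtain convergence from noise-free data and an ultimate bound from noisy data. Lederer, Umlauft and Hirche~\cite{lederer} reach any prescribed accuracy on a compact domain, through repeated episodes with increasing data density and gains. With a different controller, Boffi, Tu and Slotine~\cite{boffi} obtain exact tracking for dynamics in an RKHS; their model is adapted continuously from the tracking error and uses no sampled data.

A formation poses a difficulty that tracking does not. Nothing holds it in place, so model errors push it into regions where no data have been collected. Section~\ref{sec:example} gives a system that meets the assumptions of~\cite{source} and leaves every compact set almost surely. On the whole space, the maximum information gain of the squared exponential kernel grows linearly in the number of samples, so the usual error bounds~\cite{srinivas} do not imply that anything is learned.

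The contribution of this article is a convergence theorem for the control law of~\cite{source} that needs no compact set. It holds with fixed gains, noisy data and a constant sampling rate, for dynamics in the RKHS of a continuous kernel with the growth bound of Assumption~\ref{ass:kernel}. From every initial state, the agents approach the equilibria of the nominal loop almost surely. From every state in the nominal region of attraction of the desired shape, fast enough sampling recovers the nominal error at all times, with zero final error, with high probability. Neither statement needs rigidity. We are not aware of an earlier convergence result for GP-based control from noisy samples that allows unbounded trajectories.

The main tool is a weighting of the training points. Under it, the normalized prediction error exceeds any given level only a bounded number of times, along \emph{any} adaptively generated inputs and for \emph{any} continuous kernel. Several ingredients are borrowed. The recursion in Lemma~\ref{lem:model} is the least-squares argument of Lai and Wei~\cite{laiwei}, and weights that make its noise term summable were used in finite dimensions by Bercu~\cite{bercu} and Guo~\cite{guo}. Counting errors of all sizes at once is the uniform-PAC criterion of~\cite{dann}, which He, Zhou and Gu~\cite{he} achieved for finite-dimensional linear models by sorting samples into uncertainty levels. Our countable family of tests resembles the checking rules used in forecast calibration~\cite{sandroni}. The new step is to let such tests assign the weights, which removes every condition on dimension or information gain.

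Section~\ref{sec:background} recalls GP models and rigidity. Section~\ref{sec:model} introduces the weights and bounds the model error. Section~\ref{sec:control} contains the main theorem, and Section~\ref{sec:example} an example with lower bounds.

\textbf{Notation:} The Euclidean norm is $\|\cdot\|$, the RKHS norm is $\|\cdot\|_k$, and $\ind\{\cdot\}$ is an indicator. We write $\mathbb N=\{1,2,\dots\}$. The letters $c,C$ denote positive constants that may change from line to line. As in~\cite{source}, $\delta$ is a probability of success.

\section{Background and Definitions}\label{sec:background}
\subsection{Weighted Gaussian process models}
Let $k$ be a continuous kernel on $\R^{2d}$, let $\Hk$ be its RKHS, and put $\phi(x)=k(\cdot,x)$. The space $\Hk$ is separable. For $\psi\in\Hk^d$, let $\|\psi\|_k^2$ be the sum of the squared norms of the components, so that $\|\psi(x)\|\le\|\psi\|_k\sqrt{k(x,x)}$.

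Consider data $(x_j,y_j)_{j\le m}$ with weights $a_j\in[0,1]$. We assign the noise variance $\sigma^2/a_j$ to point $j$, and omit the point if $a_j=0$. Thus the matrix $K+\sigma^2I$ of ordinary GP regression~\cite{rasmussen}, with $K$ the Gram matrix, becomes $K+\sigma^2\diag(a_j^{-1})$. With $w_j=a_j/\sigma^2$, the posterior mean (componentwise) and variance are
\begin{equation}\label{eq:gp}
\mu_m=A_m^{-1}\sum_{j\le m}w_jy_j\phi(x_j),\qquad s_m^2(x)=\langle\phi(x),A_m^{-1}\phi(x)\rangle,
\end{equation}
where $A_m=I+\sum_{j\le m}w_j\,\phi(x_j)\otimes\phi(x_j)$. We normalize errors by
\[
N(x)=\sqrt{1+k(x,x)/\sigma^2},\qquad\text{so that}\qquad s_m(x)\le\sqrt{k(x,x)}<\sigma N(x).
\]
For $\X\subseteq\R^{2d}$, let $D(\X,\eps)$ be the least $D\in\mathbb N\cup\{\infty\}$ such that a subspace of $\Hk$ of dimension at most $D$ lies within distance $\eps$ of every $\phi(x)$, $x\in\X$. It is finite for compact $\X$, and it enters only the rate estimates.

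\subsection{Rigidity and the formation potential}
Consider $n\ge2$ agents with positions $p_i\in\R^d$ on a connected undirected graph. Each edge $ij$ has a desired length $d_{ij}>0$ and an error $e_{ij}=\|p_i-p_j\|^2-d_{ij}^2$. Define
\[
R(p)=\tfrac12\,\partial e/\partial p,\qquad V_0(p)=\tfrac14\|e\|^2,\qquad\mathcal S=\{p:e(p)=0\}.
\]
Here $R$ is the rigidity matrix, and $\nabla V_0=R^\top e$. The desired shape $\mathcal S$ is \emph{infinitesimally rigid} if, for every $p\in\mathcal S$, the kernel of $R(p)$ consists of the velocities of rigid motions only. The rank of $R$ on $\mathcal S$ then depends only on $n$ and $d$~\cite{asimow}. Let $\xi$ be the vector of positions relative to the centroid. The next lemma collects standard facts.

\begin{lemma}\label{lem:potential}
(a) $V_0$ has finitely many critical values.

(b) $\|\xi\|^2\le C(1+\sqrt{V_0})$ and $\xi^\top\nabla V_0\ge2V_0-C$. In particular, the sublevel sets of $V_0$ are compact modulo translations.

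(c) If $\mathcal S$ is nonempty and infinitesimally rigid, then $\|\nabla V_0\|\ge c\|e\|$ whenever $\|e\|$ is small enough.
\end{lemma}
\begin{proof}
Part (a) holds for every real polynomial~\cite[Cor.~2.8]{milnor}.

For (b), connectedness gives $\|\xi\|^2\le C\sum_{ij}\|p_i-p_j\|^2\le C(1+\|e\|)$. Moreover, $\xi^\top\nabla V_0=\sum_{ij}e_{ij}(e_{ij}+d_{ij}^2)\ge\frac12\|e\|^2-C$.

For (c), let $\bar p$ be a point of $\mathcal S$ nearest to $p$, and put $z=p-\bar p$. By (b), $z$ is small if $e(p)$ is. Since $\mathcal S$ is invariant under rigid motions, $z\perp\ker R(\bar p)$. Constant rank and compactness give $\|R(\bar p)^\top R(\bar p)z\|\ge c\|z\|$, uniformly in $\bar p$. The claim follows from $\nabla V_0(p)=2R(\bar p)^\top R(\bar p)z+O(\|z\|^2)$ and $\|e(p)\|\le C\|z\|$.
\end{proof}

\section{Modeling double integrator agents with weighted Gaussian processes}\label{sec:model}
Agent $i$ has the state $q_i=(p_i,v_i)$ and the dynamics
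\begin{equation}\label{eq:agents}
\dot p_i=v_i,\qquad\dot v_i=u_i+\hat f_i(q_i)+\rho_i(q_i),
\end{equation}
where $\hat f_i$ is a known prior model, possibly zero, and $\rho_i$ is unknown. The initial state is deterministic and the data sets start empty.

\begin{assum}\label{ass:data}
Fix $h>0$ and $\sigma>0$. In each period $I_m=[(m-1)h,mh)$, $m\in\mathbb N$, agent $i$ records
\[
x_{i,m}=q_i\big((m-1+\tau_{i,m})h\big),\qquad y_{i,m}=\rho_i(x_{i,m})+\eta_{i,m}.
\]
The offsets $\tau_{i,m}$ are uniform on $[0,1)$, the noises $\eta_{i,m}$ are $\mathcal N(0,\sigma^2I_d)$, and all are independent. The model is updated at time $mh$.
\end{assum}

As in~\cite{source}, the output is a noisy measurement of $\dot v_i-u_i-\hat f_i$. The random offset keeps errors from hiding between the sampling instants.

\begin{assum}\label{ass:kernel}
The kernel is continuous, $k(q,q)\le\bar k(1+\|v\|^2)$ for some $\bar k$ and all $q=(p,v)\in\R^{2d}$, and $\rho_i\in\Hk^d$ for all $i$.
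\end{assum}

This covers squared exponential, Mat\'ern, periodic and constant kernels, the linear kernel in the velocity, and their sums. The forces may therefore be unbounded and destabilizing. The agents need no bound on $\|\rho_i\|_k$.

The control law is that of~\cite{source}. With $\K=\diag(\kappa_1,\dots,\kappa_n)\otimes I_d$ and $\kappa_i>0$, it reads
\begin{equation}\label{eq:law}
u=-\K v-R^\top e-\hat f(q)-\mu_{m-1}(q),\qquad t\in I_m,
\end{equation}
where $\mu_{m-1}$ stacks the posterior means of the agents. The closed loop is
\begin{equation}\label{eq:loop}
\dot p=v,\qquad\dot v=-\K v-\nabla V_0(p)+g(t),
\end{equation}
with $g_i(t)=(\rho_i-\mu_{i,m-1})(q_i(t))$ on $I_m$. Let $\F_m$ be generated by all offsets and noises of the first $m$ periods. The trajectory on $I_m$ is $\F_{m-1}$-measurable. If the kernel is so rough that solutions are not unique, the results hold for every choice of solution with this property.

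We now define the weights for one agent and drop the index $i$. Fix a sequence $\psi_2=0,\psi_3,\psi_4,\dots$ that is dense in $\Hk^d$, for example the kernel expansions with rational centers and coefficients. Put $\X_1=\R^{2d}$. For $r\in\mathbb N$, let $\X_{2r}$ be the closed ball $B_r$ of radius $2^r$ about the origin, and let $\X_{2r+1}$ be its complement. Sample $m$ \emph{passes the test} $(l,r,j)\in\mathbb N^3$ if $m\ge\max\{l,r,j\}$, $x_m\in\X_r$, and
\[
\begin{cases}
2^{-j}<s_{m-1}(x_m)/(\sigma N(x_m))\le2^{1-j}&\text{if }l=1,\\[2pt]
\|\psi_l(x_m)-\mu_{m-1}(x_m)\|>2^{-j}N(x_m)&\text{if }l\ge2.
\end{cases}
\]
To the $\nu$-th sample that passes it, the test offers the number
\[
\frac{\vartheta(\nu)}{lrj},\qquad\text{where }\vartheta(\nu)=\frac1{\sqrt\nu\,(1+\ln\nu)}.
\]
Let $\theta_m$ be the largest offer made to sample $m$, and set
\begin{equation}\label{eq:weights}
a_m=\min\{1,\ \sigma\theta_m/s_{m-1}(x_m)\}.
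\end{equation}
If no test is passed, set $\theta_m=a_m=0$. This includes the case $s_{m-1}(x_m)=0$, in which $\phi(x_m)=0$. Each step involves finitely many tests, and $a_m$ does not depend on $y_m$.

The offers of each test have an infinite sum, so a persistent disagreement with some $\psi_l$ gains unlimited weight. Their squares are summable, which limits the noise that enters the model. Indeed, $\theta_m\le1$ and
\begin{equation}\label{eq:budget}
\sum_m\theta_m^2\le(\pi^2/6)^3\sum_\nu\vartheta(\nu)^2\le2(\pi^2/6)^3<9.
\end{equation}
We write
\[
\Delta_m=\rho(x_m)-\mu_{m-1}(x_m),\qquad b_m=\frac{\|\Delta_m\|}{N(x_m)},\qquad\omega_m=\frac{w_m}{1+w_ms_{m-1}^2(x_m)}.
\]
The next two lemmas hold for every continuous kernel, every $\rho\in\Hk^d$, and every input sequence for which $\eta_m$ is independent of $x_m$ and the past. We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $1/\alpha$ with probability at most $\alpha$.

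\begin{lemma}\label{lem:model}
Let $\alpha\in(0,1)$ and $\beta^2\ge\|\rho\|_k^2+18d+8\ln(1/\alpha)$, $\beta>0$. With probability at least $1-2\alpha$,
\begin{gather}
\|\rho(x)-\mu_m(x)\|\le\beta s_m(x)\quad\text{for all }m\ge0,\ x\in\R^{2d},\label{eq:conf}\\
\sum_m\omega_m\|\Delta_m\|^2\le2\beta^2,\qquad\sum_m\theta_mb_m^2\le4\sigma^2\beta^2.\label{eq:sums}
\end{gather}
\end{lemma}
\begin{proof}
Let $U_m=\langle\rho-\mu_m,A_m(\rho-\mu_m)\rangle$, summed over the components, so that $U_0=\|\rho\|_k^2$. By~\eqref{eq:gp}, $A_m(\rho-\mu_m)=\rho-\sum_{j\le m}w_j\eta_j\phi(x_j)$. With $s=s_{m-1}(x_m)$, the Sherman--Morrison formula gives
\begin{align}
U_m-U_{m-1}&=-2w_m\eta_m^\top\Delta_m+w_m^2s^2\|\eta_m\|^2-\omega_m\|\Delta_m-w_ms^2\eta_m\|^2\notag\\
&=-\omega_m\|\Delta_m\|^2-2\omega_m\eta_m^\top\Delta_m+\omega_mw_ms^2\|\eta_m\|^2.\label{eq:rec}
\end{align}
The process $\exp\sum_{j\le m}\big(-\frac12\omega_j\eta_j^\top\Delta_j-\frac18\sigma^2\omega_j^2\|\Delta_j\|^2\big)$ is a martingale, and $\sigma^2\omega_j\le1$. Hence, with probability at least $1-\alpha$, for all $m$,
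\[
-2\sum_{j\le m}\omega_j\eta_j^\top\Delta_j\le\tfrac12\sum_{j\le m}\omega_j\|\Delta_j\|^2+4\ln(1/\alpha).
\]
By~\eqref{eq:weights}, the last term of~\eqref{eq:rec} is at most $\theta_m^2\|\eta_m/\sigma\|^2$. Given $x_m$ and the past, $\exp(\theta_m^2\|\eta_m/\sigma\|^2/4)$ has mean $(1-\theta_m^2/2)^{-d/2}\le\exp(d\theta_m^2/2)$. Ville's inequality and~\eqref{eq:budget} give
\[
\sum_m\theta_m^2\|\eta_m/\sigma\|^2\le18d+4\ln(1/\alpha)
\]
with probability at least $1-\alpha$. On both events, summing~\eqref{eq:rec} yields
\[
U_m+\tfrac12\sum_{j\le m}\omega_j\|\Delta_j\|^2\le\beta^2\quad\text{for all }m.
\]
This proves the first bound in~\eqref{eq:sums}, and~\eqref{eq:conf} follows by Cauchy--Schwarz. Finally, let $\theta_m>0$ and $N=N(x_m)$. Then $a_m\ge\theta_m/N$, so $1/\omega_m=\sigma^2/a_m+s^2\le2\sigma^2N^2/\theta_m$. This gives the second bound in~\eqref{eq:sums}.
\end{proof}

Unlike the factor in~\cite[Lemma~1]{source}, $\beta$ depends neither on $m$ nor on the information gain. The price is a larger posterior variance. The next lemma shows that the model still learns.

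For $0<\eps\le\frac12$, let $\Gamma(\eps)\in(0,\infty]$ be the infimum of the following numbers:
\begin{align}
&D\ln^5(2D/\eps),&&D=D(\R^{2d},\eps);\label{eq:G1}\\
&r^2(D+\eps^{-2})\ln^5(2rD/\eps),&&D=D(B_r,\eps).\label{eq:G2}
\end{align}
In~\eqref{eq:G2}, $r$ ranges over the positive integers for which all $\|\rho_i\|$ are at most $\eps$ outside $B_r$. The function $\Gamma$ is nonincreasing.

\begin{lemma}\label{lem:errors}
There is a finite deterministic function $Q$, independent of how the inputs are generated, such that~\eqref{eq:conf} and~\eqref{eq:sums} imply
\[
\sum_mb_m^2\ind\{b_m>\eps\}\le Q(\eps)\qquad\text{for all }0<\eps\le\tfrac12.
\]
If $k$ is bounded, one can take $Q(\eps)\le C\Gamma(c\eps)$, where $c\le1$ and $C$ depend only on $\sigma$, $\beta$ and $\sup k$.
\end{lemma}
\begin{proof}
By~\eqref{eq:conf}, $b_m\le\sigma\beta$. We also use that $\vartheta$ decreases and that $\nu\vartheta(\nu)\ge c\nu^{1/4}$.

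\emph{Step 1: tests with $l\ge2$.} Suppose that $\|\rho(x)-\psi_l(x)\|\le\eps N(x)/8$ on $\X_r$. Put $\Lambda=\ln(lr/\eps)>1$ and choose $j$ with $\eps/4<2^{-j}\le\eps/2$, so that $j\le C\Lambda$. Every sample in $\X_r$ with $b_m>\eps$ and $m\ge\max\{l,r,j\}$ passes the test $(l,r,j)$. Conversely, every sample that passes has $b_m>\eps/8$.

If at least $\nu$ samples pass, the first $\nu$ of them have $\theta_m\ge\vartheta(\nu)/(lrj)$. Then~\eqref{eq:sums} gives $\nu\vartheta(\nu)\le256\sigma^2\beta^2\,lrj/\eps^2$, and hence $1+\ln\nu\le C\Lambda$. The $\nu$-th passing sample therefore satisfies
\[
\frac1{\theta_m}\le\frac{lrj}{\vartheta(\nu)}=lrj\cdot\nu\vartheta(\nu)\,(1+\ln\nu)^2\le C(lr)^2\eps^{-2}\Lambda^4.
\]
We insert this in~\eqref{eq:sums} and add at most $\sigma^2\beta^2$ for each $m<\max\{l,r,j\}$. The result is
\begin{equation}\label{eq:step1}
\sum_{m:\,x_m\in\X_r}b_m^2\ind\{b_m>\eps\}\le C(lr)^2\eps^{-2}\ln^4(lr/\eps).
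\end{equation}
By density, some $\psi_l$ has $\|\rho-\psi_l\|_k\le\eps/(8\sigma)$. It satisfies the hypothesis with $r=1$, which proves the first claim.

\emph{Step 2: tests with $l=1$.} Let $k$ be bounded and $\bar N=\sup N$. Put $c_0=\min\{1/8,1/(4\beta\bar N)\}$. Fix $r$ such that $D=D(\X_r,c_0\eps)$ is finite, and now let $\Lambda=\ln(2rD/\eps)>1$.

By~\eqref{eq:conf}, $b_m>\eps$ implies $s_{m-1}(x_m)/(\sigma N(x_m))>\eps/(\sigma\beta)$. Such a sample meets the inequality of a test $(1,r,j)$ with
\[
\lambda:=2^{-j}>\eps/(2\sigma\beta),
\]
and in particular $j\le C\Lambda$. Fix such a $j$. Consider the first $\nu$ samples that pass $(1,r,j)$, write $\sum'$ for sums over them, and let $M=\sum'a_m$. For these samples, $s=s_{m-1}(x_m)$ satisfies $\sigma\lambda<s\le2\sigma\bar N\lambda$ and $1+w_ms^2\le\bar N^2$. We claim that
\begin{align*}
\frac{M\lambda^2}{\bar N^2}\le{\sum}'\ln(1+w_ms^2)&\le\ln\det\Big(I+{\sum}'w_m\phi(x_m)\otimes\phi(x_m)\Big)\\
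&\le D\ln(1+2M\bar N^2)+\frac{2M(c_0\eps)^2}{\sigma^2}.
\end{align*}
The first inequality uses $\ln(1+z)\ge z/(1+z)$. For the second, deleting the other samples can only increase the posterior variance, and the determinant then telescopes. The third is a projection argument as in~\cite{vakili}. Let $P$ be the orthogonal projection onto the subspace that defines $D$. Then
\[
\phi\otimes\phi\preceq2P\phi\otimes P\phi+2(I-P)\phi\otimes(I-P)\phi.
\]
After summation, the first block has rank at most $D$ and norm at most $2M\bar N^2$. The second block contributes at most its trace.

By the choice of $c_0$, the last term of the claim is at most $M\lambda^2/(2\bar N^2)$. Hence $M\lambda^2\le2\bar N^2D\ln(1+2M\bar N^2)$. Using $\ln(1+z)\le\sqrt z$ gives $M\le CD^2\lambda^{-4}$, and substituting this back gives
\[
M\lambda^2\le CD\Lambda.
\]
By~\eqref{eq:weights}, each of the $\nu$ samples has $a_m\ge\min\{1,a_*\}$, where $a_*=\vartheta(\nu)/(2\bar N\lambda rj)$. If $a_*<1$, then $\nu a_*\le M$. This yields $1+\ln\nu\le C\Lambda$, and then
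\[
a_*\ge\frac{\nu a_*^2}M=\frac1{4\bar N^2r^2j^2(1+\ln\nu)^2M\lambda^2}\ge\frac c{r^2D\Lambda^5}.
\]
In either case, $\omega_m\ge a_m/(\sigma\bar N)^2\ge c/(r^2D\Lambda^5)$, uniformly in $\nu$ and $j$. This covers all samples in $\X_r$ with $b_m>\eps$, except at most $r+C\Lambda$ early ones. Since $b_m\le\|\Delta_m\|$, the first bound in~\eqref{eq:sums} gives
\begin{equation}\label{eq:step2}
\sum_{m:\,x_m\in\X_r}b_m^2\ind\{b_m>\eps\}\le Cr^2D\ln^5(2rD/\eps).
\end{equation}

\emph{Step 3.} The bound~\eqref{eq:step2} on $\X_1$ gives the term~\eqref{eq:G1} of $\Gamma(c_0\eps)$. For the term~\eqref{eq:G2}, add~\eqref{eq:step2} on $\X_{2r}$ to~\eqref{eq:step1} on $\X_{2r+1}$ with $\psi_2=0$.
\end{proof}

We now pass from the samples to continuous time. For the signal $g$ in~\eqref{eq:loop}, define
\[
\gamma(t)=\frac{\|g(t)\|}{1+\|v(t)\|},\qquad J(\eps)=\int_0^\infty\gamma(t)^2\ind\{\gamma(t)>\eps\}\,dt.
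\]
On each period, $\gamma$ is bounded by Assumption~\ref{ass:kernel}. The energy $V=\frac12\|v\|^2+V_0$ satisfies $\dot V\le\|v\|\|g\|\le C\gamma(1+V)$, so solutions exist for all $t\ge0$.

\begin{lemma}\label{lem:time}
Let Assumptions~\ref{ass:data} and~\ref{ass:kernel} hold and let $\delta\in(0,1)$. There are a constant $G$ and a finite function $\bar Q$, both deterministic and independent of $h$, such that
\[
\Prob\big\{\sup\nolimits_t\gamma(t)\le G\ \text{ and }\ J(\eps)\le h\bar Q(\eps)\text{ for all }\eps>0\big\}\ge\delta.
\]
If $k$ is bounded, then $\bar Q(\eps)\le C\Gamma(c\eps)$ for $\eps\le\frac12$.
\end{lemma}
\begin{proof}
Take $\alpha=(1-\delta)/(3n)$ and a common $\beta$ for all agents. Fix an agent $i$ and $j\in\mathbb N$. Put
\[
b_i(t)=\frac{\|g_i(t)\|}{N(q_i(t))},\qquad\chi(b)=\min\Big\{1,\frac{b^2}{\sigma^2\beta^2}\Big\}\ind\{b>2^{-j}\},\qquad Z_m=\chi(b_{i,m}).
\]
The trajectory on $I_m$ is $\F_{m-1}$-measurable and the offset is uniform. Therefore
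\[
\bar Z_m:=\mathbb E[Z_m\mid\F_{m-1}]=\frac1h\int_{I_m}\chi(b_i(t))\,dt.
\]
Since $\exp(-z)\le1-z/2$ on $[0,1]$, the process $\exp\sum_{m'\le m}(\bar Z_{m'}/2-Z_{m'})$ is a supermartingale. Apply Ville's inequality with failure probability $\alpha/(j(j+1))$, and combine it with Lemmas~\ref{lem:model} and~\ref{lem:errors}. With probability at least $1-3n\alpha=\delta$, for all $i$ and $j$, we have $b_i(t)\le\sigma\beta$ and
\[
\int_0^\infty b_i^2\ind\{b_i>2^{-j}\}\,dt\le2h\Big(Q_i(2^{-j})+\sigma^2\beta^2\ln\frac{j(j+1)}\alpha\Big).
\]
Assumption~\ref{ass:kernel} gives $N(q_i)\le C(1+\|v\|)$, so $\gamma\le C_0\max_ib_i$ for a constant $C_0\ge1$. Hence $\gamma^2\ind\{\gamma>\eps\}\le C_0^2\sum_ib_i^2\ind\{b_i>\eps/C_0\}$. It remains to take the least $j$ with $2^{-j}\le\eps/C_0$. For bounded $k$, the logarithmic term is absorbed by $\Gamma$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:errors} is false for the ordinary GP. Take $\rho=0$ and a compactly supported stationary kernel with $k(x,x)=1$, and let the inputs visit a sequence of distant points twice each. The prediction errors at the second visits are independent copies of $-\eta/(1+\sigma^2)$.
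\end{remark}

\section{Learning formation control based on weighted GP regression}\label{sec:control}
Let $E=(e,v)$ be the formation error. Let $E^0$ be the error of the \emph{nominal loop}, which is~\eqref{eq:loop} with $g=0$ and the same initial state. Let $\Theta(\eps)$ be the Lebesgue measure of $\{t\ge0:\|E(t)\|>\eps\}$. Before stating the theorem, we study~\eqref{eq:loop} under the disturbances described by Lemma~\ref{lem:time}. These need not be square integrable, nor tend to zero. Adding cross terms to the energy is a classical device, used for formations in~\cite{suttner}.

\begin{lemma}\label{lem:loop}
Consider a solution of~\eqref{eq:loop} with measurable $g$, such that $\gamma$ is bounded and $J(\eps)<\infty$ for all $\eps>0$.

(a) $E$ is bounded, $v\to0$, $\nabla V_0\to0$, and $V_0$ tends to a critical value.

(b) Suppose that $E^0\to0$, and let $\eps_0>0$. There is $\varrho>0$, independent of $g$, such that $J(\varrho)\le\varrho^2$ implies $\sup_t\|E-E^0\|\le\eps_0$ and $E\to0$.

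(c) If in addition $\mathcal S$ is infinitesimally rigid, $\varrho$ can be chosen so that $J(\varrho)\le\varrho^2$ also implies
\[
\Theta(\eps)\le C\ln(1/\eps)+C\eps^{-2}J(c\eps)\qquad\text{for }0<\eps\le\tfrac12,
\]
with $c,C$ independent of $g$ and $\eps$.
\end{lemma}
\begin{proof}
\emph{Boundedness.} Let $\kappa=\min_i\kappa_i$. Lemma~\ref{lem:potential}(b) gives $\|\xi\|\|v\|\le C(1+V)^{3/4}$. For a large constant $C_1$, the function $L=V+\frac\kappa2\xi^\top v+C_1$ therefore satisfies $1+V/2\le L\le C(1+V)$. Using $\dot\xi^\top v\le\|v\|^2$ and Lemma~\ref{lem:potential}(b) again,
\begin{align*}
\dot L&=-v^\top\K v+v^\top g+\tfrac\kappa2\big(\dot\xi^\top v-\xi^\top\K v-\xi^\top\nabla V_0+\xi^\top g\big)\\
&\le-\kappa V+C(1+V)^{3/4}+C\gamma(1+V)\le-2c_1L+C_2\gamma L+C.
\end{align*}
With $\eps_1=c_1/C_2$ and $\iota=(C_2/\eps_1)\gamma^2\ind\{\gamma>\eps_1\}$, this gives $\dot L\le(-c_1+\iota)L+C$. Since $\iota$ is integrable, $L$ is bounded, and so is $E$.

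\emph{A strict Lyapunov function.} Fix a sublevel set $\{V\le\bar V\}$, which is compact modulo translations. Put
\[
W=V+\lambda v^\top\nabla V_0,\qquad\zeta=\|v\|^2+\|\nabla V_0\|^2.
\]
Then
\[
\dot W=-v^\top\K v+v^\top g+\lambda\big(v^\top\nabla^2V_0\,v-\nabla V_0^\top\K v-\|\nabla V_0\|^2+\nabla V_0^\top g\big).
\]
On the sublevel set, $\nabla^2V_0$ is bounded, $\|\nabla V_0\|\le C\|e\|$ and $\|g\|\le C\gamma$. For small $\lambda>0$, Young's inequality gives
\begin{equation}\label{eq:W}
V/2\le W\le2V,\qquad\dot W\le-c\zeta+C\gamma^2,
\end{equation}
with constants that depend on $\bar V$.

Let $I$ be a compact interval of length $|I|>0$ that contains no critical value of $V_0$. Where $\zeta=0$, the number $W=V_0$ is a critical value. By compactness, $\zeta$ is thus bounded away from zero on $\{V\le\bar V,\ W\in I\}$. So there is $\eps_I>0$ such that $\dot W\le C\gamma^2\ind\{\gamma>\eps_I\}$ on this set. Consequently,
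\begin{equation}\label{eq:cross}
\text{each upcrossing of $I$ by $W$ within $\{V\le\bar V\}$ contributes at least $|I|/C$ to $J(\eps_I)$.}
\end{equation}

\emph{Proof of (a).} Take $\bar V\ge\sup_tV(t)$. If $W$ did not converge, Lemma~\ref{lem:potential}(a) would give such an interval $I$ strictly between its lower and upper limits. It would be upcrossed infinitely often, contradicting~\eqref{eq:cross}. So $W$ converges.

Since every $J(\eps)$ is finite, $\int_t^{t+1}\gamma^2\to0$. By~\eqref{eq:W}, also $\int_t^{t+1}\zeta\to0$. The function $\zeta$ is Lipschitz in time, because $\xi$, $v$ and $g$ are bounded. Hence $\zeta\to0$. Then $V_0$ has the same limit as $W$, and this limit is a critical value by compactness.

\emph{Proof of (b).} Take $\bar V=1$. Choose $\ell\in(0,\frac14)$ so small that $(0,4\ell]$ contains no critical value and that $V\le4\ell$ implies $\|E\|\le\eps_0/2$. Choose $T$ after which the nominal energy is at most $\ell/4$.

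If $J(\varrho)\le\varrho^2$, then $\int_0^T\gamma\le\varrho T+J(\varrho)/\varrho\le\varrho(T+1)$. Apply Gronwall's inequality in a unit neighborhood of the nominal trajectory on $[0,T]$. For small $\varrho$, it gives $\|E-E^0\|\le\eps_0$ on $[0,T]$ and $V(T)\le\ell/2$. In particular, $W(T)\le\ell$.

By~\eqref{eq:W}, $V$ cannot reach $1$ after time $T$ unless $W$ first upcrosses $I=[\ell,2\ell]$. By~\eqref{eq:cross}, this upcrossing is impossible if $\varrho\le\eps_I$ and $\varrho^2<\ell/C$. Thus $W\le2\ell$ and $V\le4\ell$ for $t\ge T$, and both $\|E\|$ and $\|E^0\|$ are at most $\eps_0/2$ there. The critical value in (a) lies in $[0,4\ell]$, so it is zero.

\emph{Proof of (c).} By Lemma~\ref{lem:potential}(c), we may also require $\zeta\ge cV$ on $\{V\le4\ell\}$. Then $\dot W\le-c_3W+C_3\gamma^2$ for $t\ge T$. Note that $\|E\|^2\le4V\le8W$. Put $Y=\ln\max\{1,8W/\eps^2\}$, and choose $c_4\le1$ with $16C_3c_4^2\le c_3$. For almost every $t\ge T$,
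\[
\dot Y\le-\tfrac{c_3}2\,\ind\{8W>\eps^2\}+8C_3\eps^{-2}\gamma^2\ind\{\gamma>c_4\eps\}.
\]
We integrate and use $Y\ge0$ to obtain
\[
\Theta(\eps)\le T+\frac2{c_3}\big(Y(T)+8C_3\eps^{-2}J(c_4\eps)\big).
\]
Since $Y(T)\le\ln(2/\eps^2)$, the claim follows.
\end{proof}

\begin{theorem}\label{thm:main}
Consider the agents~\eqref{eq:agents} on a connected graph under Assumptions~\ref{ass:data} and~\ref{ass:kernel}, with the control law~\eqref{eq:law}, any gains $\kappa_i>0$, and the weights~\eqref{eq:weights}.

(i) For every $h>0$ and every initial state, with probability one, $E$ is bounded,
\[
v(t)\to0,\qquad R^\top e(t)\to0,
\]
and $V_0$ tends to one of its critical values.

(ii) Suppose that $E^0(t)\to0$. For all $\eps_0>0$ and $\delta\in(0,1)$, there is $h_0>0$ such that, for every $h\le h_0$,
\[
\Prob\Big\{\sup_{t\ge0}\|E(t)-E^0(t)\|\le\eps_0\ \text{ and }\ \lim_{t\to\infty}E(t)=0\Big\}\ge\delta.
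\]

(iii) Suppose in addition that $k$ is bounded and $\mathcal S$ is infinitesimally rigid. Then $h_0$ can be chosen so that, with probability at least $\delta$, the event in (ii) holds together with
\begin{equation}\label{eq:rate}
\Theta(\eps)\le C\ln\frac1\eps+\frac{Ch}{\eps^2}\,\Gamma(c\eps)\qquad\text{for all }0<\eps\le\tfrac12.
\end{equation}
The constants $h_0,c,C$ may depend on the system (including $\rho$), the controller, the initial state, $\eps_0$ and $\delta$, but not on $h$ or $\eps$.
\end{theorem}

Each agent uses only its own state, its own data and the relative positions of its neighbors.

\begin{proof}
On the event of Lemma~\ref{lem:time}, Lemma~\ref{lem:loop}(a) applies. So the conclusion of (i) has probability at least $\delta$. The closed loop does not depend on $\delta$, and letting $\delta\to1$ proves (i).

For (ii) and (iii), take $\varrho$ from Lemma~\ref{lem:loop}(b) and (c), respectively. Since $\bar Q$ does not depend on $h$, we can choose $h_0$ with $h_0\bar Q(\varrho)\le\varrho^2$. For $h\le h_0$, the event of Lemma~\ref{lem:time} then implies $J(\varrho)\le\varrho^2$, which proves (ii). Inserting $J\le h\bar Q$ and the bound on $\bar Q$ into Lemma~\ref{lem:loop}(c) proves (iii).
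\end{proof}

The analysis in~\cite{source} takes place on a compact set $\Omega$ and uses that $RR^\top$ is positive definite there. In that setting, the ultimate bound becomes zero and holds almost surely, at any sampling rate.

\begin{corollary}
Let $k$ be any continuous kernel on $\R^{2d}$, and let $\Omega\subset\R^{2dn}$ be a compact set that contains the initial state and on which $R$ has full row rank. In place of Assumption~\ref{ass:kernel}, suppose that each $\rho_i$ has finite RKHS norm on the projection $\Omega_i$ of $\Omega$. Then, for every $h>0$, $E(t)\to0$ almost surely on the event that the state remains in $\Omega$.
\end{corollary}
\begin{proof}
A function with finite RKHS norm on $\Omega_i$ is the restriction of an element of $\Hk^d$. Freeze the trajectory at its first exit from $\Omega$, and continue to sample along the frozen path. The proof of Lemma~\ref{lem:time} applies to this path, because it is $\F_{m-1}$-measurable on $I_m$ and $N$ is bounded on $\Omega_i$. If there is no exit, the frozen path is the true one, and Lemma~\ref{lem:loop}(a) gives $v\to0$ and $R^\top e\to0$ almost surely. Finally, $\|R^\top e\|\ge c\|e\|$ on $\Omega$.
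\end{proof}

\begin{remark}
The condition $E^0\to0$ holds whenever the initial energy is below the least positive critical value of $V_0$. It cannot be dropped, since $k=0$ and $\rho=0$ give the nominal loop itself. Part (ii) is also a safety statement. Strict uniform margins on the distances between neighbors, and on the speeds, carry over from the nominal loop for all times, although learning starts without data.
\end{remark}

\begin{remark}
No confinement is assumed in~\eqref{eq:rate}. The bound is finite whenever all $\rho_i$ vanish at infinity, which is automatic for squared exponential and Mat\'ern kernels. If $\Hk$ is finite-dimensional, it is of order $\ln(1/\eps)+h\eps^{-2}\ln^5(1/\eps)$.

For $k(x,x')=\exp(-\|x-x'\|^2/2)$, truncating the power series of $\exp(x^\top x')$ at degree $j$ gives a subspace of dimension at most $(j+1)^{2d}$. Its squared distance from $\phi(x)$ is at most $2^{-j}\exp(\|x\|^2)$. Hence $D(B_r,\eps)\le C(4^r+\ln(1/\eps))^{2d}$. If the $\rho_i$ decay exponentially, the second term of~\eqref{eq:rate} is therefore at most $h\eps^{-4}$ up to logarithmic factors. We do not claim that this exponent is optimal.
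\end{remark}

\begin{remark}
Parts (i) and (ii) use only the tests with $r=1$, and no compactness of the inputs. Their proofs are unchanged if time is an additional input of $\rho_i$ and $k$, provided that the growth bound is uniform in time.
\end{remark}

\section{Analytical example}\label{sec:example}
Let $k\equiv1$, so that each $\rho_i$ is an unknown constant force. This case satisfies Assumption~\ref{ass:kernel}, and it satisfies the RKHS assumption of~\cite{source} on every compact set. Call a feedforward term \emph{output-based} if each $\mu_m$ is a constant vector computed measurably from the outputs of the first $m$ periods. The ordinary GP mean is output-based, whether or not the updates stop at a fixed time. So is the weighted mean when only the tests with $r=1$ are used, which suffices for Theorem~\ref{thm:main} with the term~\eqref{eq:G1}.

\begin{proposition}\label{prop:lower}
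Consider constant forces, Assumption~\ref{ass:data}, and the law~\eqref{eq:law} with any output-based feedforward term and any initial state.

(a) For Lebesgue almost every $(\rho_1,\dots,\rho_n)$, the state almost surely leaves every compact set.

(b) Let $\K=\kappa I$ and $\eps>0$. There are forces with $\|\rho_i\|\le5\kappa\eps$ for which, with probability at least $1/4$,
\[
\Theta(\eps)\ge\frac h2\Big\lfloor\frac{\sigma^2}{25n\kappa^2\eps^2}\Big\rfloor-\frac1{2\kappa}.
\]
\end{proposition}
\begin{proof}
(a) Put $Z=\sum_i(v_i+\kappa_ip_i)$. The formation forces sum to zero, so $\dot Z=\sum_i(\rho_i-\mu_i)$. Draw the $\rho_i$ independently from $\mathcal N(0,I_d)$. Given the outputs of the first $m$ periods, each coordinate of $Z(mh)$ is Gaussian with variance $nm^2h^2\sigma^2/(\sigma^2+m)$. This variance tends to infinity. Hence, for every $B>0$,
\[
\Prob\{\sup\nolimits_t\|Z(t)\|\le B\}\le\inf_m\Prob\{\|Z(mh)\|\le B\}=0.
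\]
Fubini's theorem gives the claim.

(b) Put $M=\lfloor\sigma^2/(25n\kappa^2\eps^2)\rfloor$. Compare the case in which all $\rho_i$ vanish with the case in which all equal a fixed vector of length $5\kappa\eps$. The laws of the outputs of the first $M$ periods have relative entropy $25nM\kappa^2\eps^2/(2\sigma^2)\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$.

The averages over the agents satisfy $\dot{\bar v}=-\kappa\bar v+\bar\rho-\bar\mu$. For a fixed output sequence, the two resulting values of $\bar v(t)$ differ by $5\eps(1-\exp(-\kappa t))>2\eps$ on $[1/\kappa,Mh]$. So in at least one of the two cases, $\|\bar v\|>\eps$ for at least half of this interval. The two corresponding sets of output sequences cover all sequences. Their probabilities, each under its own law, therefore sum to at least $\frac12$. Since $\|E\|\ge\|\bar v\|$, the claim follows.
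\end{proof}

Part (a) shows that a guarantee conditional on staying in a compact set can concern an event of probability zero. Theorem~\ref{thm:main} still applies to this example: the velocities vanish while the formation travels arbitrarily far.

For this kernel, the constants in~\eqref{eq:rate} can be chosen uniformly over bounded sets of forces, because the bound~\eqref{eq:step2} depends on $\rho$ only through $\beta$. Part (b) thus shows that the order $h\eps^{-2}$ in~\eqref{eq:rate} is optimal here, up to logarithmic factors, among output-based feedforward terms.

\section*{Conclusion}
With randomized sampling at a constant rate and weighted training points, the formation control law of~\cite{source} needs no compact operating region. For unknown dynamics satisfying Assumption~\ref{ass:kernel}, the agents approach the nominal equilibria almost surely from every initial state. From the nominal region of attraction, fast enough sampling recovers the nominal error and the exact desired shape with high probability. The stored data and the number of tests grow with time, and we have not tried to reduce this cost. Whether the unweighted posterior mean gives the same closed-loop convergence remains open.

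\begin{thebibliography}{99}\small
\bibitem{suttner} R. Suttner and Z. Sun, ``Exponential and practical exponential stability of second-order formation control systems,'' arXiv:1909.04996, 2019.
\bibitem{source} T. Beckers, S. Hirche, and L. Colombo, ``Safe online learning-based formation control of multi-agent systems with Gaussian processes,'' arXiv:2104.00130, 2021.
\bibitem{flocking} M. Gamonal, T. Beckers, G. J. Pappas, and L. J. Colombo, ``Learning rigidity-based flocking control with Gaussian processes,'' arXiv:2112.07779, 2021.
\bibitem{dai} X. Dai et al., ``Cooperative online learning for multi-agent system control via Gaussian processes with event-triggered mechanism: Extended version,'' arXiv:2304.05138, 2023.
\bibitem{umlauft} J. Umlauft and S. Hirche, ``Feedback linearization based on Gaussian processes with event-triggered online learning,'' \emph{IEEE Trans. Autom. Control}, vol.~65, 2020.
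\bibitem{lederer} A. Lederer, J. Umlauft, and S. Hirche, ``Episodic Gaussian process-based learning control with vanishing tracking errors,'' arXiv:2307.04415, 2023.
\bibitem{boffi} N. M. Boffi, S. Tu, and J.-J. Slotine, ``Nonparametric adaptive control and prediction: Theory and randomized algorithms,'' \emph{J. Mach. Learn. Res.}, vol.~23, 2022.
\bibitem{srinivas} N. Srinivas, A. Krause, S. M. Kakade, and M. W. Seeger, ``Information-theoretic regret bounds for Gaussian process optimization in the bandit setting,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{laiwei} T. L. Lai and C. Z. Wei, ``Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems,'' \emph{Ann. Statist.}, vol.~10, 1982.
\bibitem{bercu} B. Bercu, ``Weighted estimation and tracking for ARMAX models,'' \emph{SIAM J. Control Optim.}, vol.~33, 1995.
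\bibitem{guo} L. Guo, ``Self-convergence of weighted least-squares with applications to stochastic adaptive control,'' \emph{IEEE Trans. Autom. Control}, vol.~41, 1996.
\bibitem{dann} C. Dann, T. Lattimore, and E. Brunskill, ``Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning,'' in \emph{NeurIPS}, 2017.
\bibitem{he} J. He, D. Zhou, and Q. Gu, ``Uniform-PAC bounds for reinforcement learning with linear function approximation,'' in \emph{NeurIPS}, 2021.
\bibitem{sandroni} A. Sandroni, R. Smorodinsky, and R. V. Vohra, ``Calibration with many checking rules,'' \emph{Math. Oper. Res.}, vol.~28, 2003.
\bibitem{rasmussen} C. E. Rasmussen and C. K. I. Williams, \emph{Gaussian Processes for Machine Learning}. MIT Press, 2006.
\bibitem{asimow} L. Asimow and B. Roth, ``The rigidity of graphs, II,'' \emph{J. Math. Anal. Appl.}, vol.~68, 1979.
\bibitem{milnor} J. Milnor, \emph{Singular Points of Complex Hypersurfaces}. Princeton University Press, 1968.
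\bibitem{vakili} S. Vakili, K. Khezeli, and V. Picheny, ``On information gain and regret bounds in Gaussian process bandits,'' in \emph{AISTATS}, 2021.
\end{thebibliography}

\end{document}
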